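# FaiRARE: Distribution-Free Fair Classification with Fewer Samples than Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing finite-sample, distribution-free guarantees for Equalized Odds estimate an acceptance rate in every outcome–group cell. They are therefore unavailable when the outcome takes many values. We determine what can be guaranteed in this regime for the disparity averaged over outcomes. Suppose that each binary label is refined into $K$ outcomes and that the disparity must be at most $\alpha$ under every distribution. Reaching the fair optimum within $\epsilon$ takes $\Theta(K/(\alpha^2\epsilon^2\log K))$ samples, and $K^{1-\Theta(\alpha\epsilon)}$ samples when the outcomes have comparable frequencies. In both cases almost all cells are empty. We also identify the optimal limiting error with $n=K^\gamma$ samples. It is a step function of $\gamma$, given by a moment problem, and can have infinitely many jumps, all at points $1-1/r$. For a continuous outcome, we show that a distribution-free group fairness guarantee forces a form of individual fairness, and we characterize the resulting error. One post-processing pipeline, FaiRARE, attains all of these limits.

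## 1 Introduction

The binary labels used in fair classification often summarize a richer outcome, such as an income, a diagnosis or a time to default. Equal error rates given the summary do not ensure that people with the same outcome are treated alike across groups. Equalized Odds [9] is defined for any outcome: it asks that the decision be independent of the sensitive attribute given that outcome.

For binary outcomes, Li, Zou and Zhang [15] showed that any score can be post-processed to have disparity at most $\alpha$ with probability $1-\delta$, whatever the distribution. Their algorithm, FaiREE, asks for about $\log(1/\delta)/\alpha$ observations in every outcome–group cell, and they remark that the analysis extends to more classes. Later distribution-free guarantees also work cell by cell [10, 24], so the sample they need grows at least linearly with the number of outcomes. Is this requirement intrinsic? What is the best achievable accuracy when it cannot be met?

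In this paper, we answer both questions for the disparity averaged over outcomes. The fairness guarantee is always required for every distribution and every sample size.

- **Most cells need no data** (Theorem 1). The sample complexity is of order $K/(\alpha^2\epsilon^2\log K)$. For comparable frequencies it drops to $K^{1-\Theta(\alpha\epsilon)}$.
- **The optimal error is a staircase** (Theorem 2). When $K^{1-1/r}\ll n\ll K^{1-1/(r+1)}$, it converges, for small $\delta$, to the value of a convex program involving $r$ moments.
- **For continuous outcomes the loss is permanent** (Theorem 3). A valid procedure must remain fair after conditioning on any unobserved variable. The best error under that stronger constraint is attainable.

**Additional Related Works.** Minimax rates for fair classification with a fixed number of cells appear in [10, 25]. Multi-class post-processing is studied in [23], where the guarantee depends on the calibration of the input model. A training method and a test for Equalized Odds with general outcomes are given in [20].

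Our tools come from two other literatures. The first is estimation on large alphabets. The gain of a factor $\log K$ through approximation and moment matching is known for functionals such as the $L_1$ distance [22, 11]. Lemma 2 is a multivariate relative of the Poisson approximation in [8]. Its proof follows the idea in [14] of estimating an analytic surrogate without bias. The collision thresholds $K^{1-1/r}$ appear in [18, 1], and accuracy-dependent sublinear exponents appear in [12]. Sublinear tests that distinguish exact conditional independence or exact fairness from a large violation are given in [3, 16].

The second literature concerns the limits of distribution-free inference [4, 2, 13, 21]. The resampling argument for Theorem 3 comes from [2], and the role of repeated values is developed in [13]. Our contribution is to determine the optimal accuracy of a learned classifier that carries a fairness guarantee, including its dependence on $\alpha$ and its limiting value.

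**Paper Organization.** Section 2 sets up the problem. Section 3 presents FaiRARE and its optimality. Section 4 treats continuous outcomes, and Section 5 works out two synthetic models. Proofs are in the Appendix.

## 2 Preliminary

We observe $n$ i.i.d. copies of $(X,A,Y)$, with sensitive attribute $A\in\{0,1\}$ and outcome $Y\in\mathcal Y$. The label to be predicted is $T=t(Y)\in\{0,1\}$, for a known function $t$. A score $S=f(X,A)$ has been trained on independent data. We write $W=(S,A)\in\mathcal W$, and $P$ for the law of $(W,Y)$.

**Definition 1** (Score-based classifier). A classifier is a function $\phi:\mathcal W\to[0,1]$. It predicts $\widehat Y=1$ with probability $\phi(W)$, and its error is $\mathrm{err}(\phi)=\mathbb P(\widehat Y\ne T)$.

**Definition 2** (Disparity). With $\pi_Y=\mathbb P(A=1\mid Y)$, let
$$
\Delta_P(\phi)=4\,\mathbb E\big|\mathrm{Cov}(\widehat Y,A\mid Y)\big|
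=\mathbb E\Big[4\pi_Y(1-\pi_Y)\big|\mathbb P(\widehat Y=1\mid Y,A=1)-\mathbb P(\widehat Y=1\mid Y,A=0)\big|\Big].
$$

This quantity vanishes exactly when Equalized Odds holds. When $\pi_Y=1/2$, it is the average absolute gap between the two groups. We average over outcomes because the sample says nothing about the gap at any particular outcome that it misses.

**Definition 3** (Valid procedure). A possibly randomized procedure with output $\hat\phi$ is *valid* if $\mathbb P(\Delta_P(\hat\phi)\le\alpha)\ge1-\delta$ for every $P$ on $\mathcal W\times\mathcal Y$.

The benchmark is $R_P^*(\alpha)=\inf\{\mathrm{err}(\phi):\Delta_P(\phi)\le\alpha\}$.

Until Section 4, we take $\mathcal Y=\{0,1\}\times[K]$ and $t(b,j)=b$, so $K=1$ is the binary setting. The score takes finitely many values, for instance after rounding, and $d=|\mathcal W|\ge4$.

**Additional Notation.** For vectors and tensors, $|\cdot|$ is the $\ell_1$ norm, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants. For a $2\times2$ table $x\in\mathbb R_+^4$, put
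$$\Psi(x)=4|x_{00}x_{11}-x_{01}x_{10}|/|x|,\qquad\Psi(0)=0.$$
For $v\in\mathbb R_+^d$, let $x_\phi(v)$ be the table of $(\widehat Y,A)$ when $W$ has mass function $v$. Define
$$\Psi_\phi(v)=\Psi(x_\phi(v)),\qquad \overline\Psi_\phi(v)=\sup\{\mathbb E\Psi_\phi(\nu):\nu\text{ a random vector in }\mathbb R^d_+,\ \mathbb E\nu=v\}.$$

**Lemma 1.** *The functions $\Psi$, $\Psi_\phi$ and $\overline\Psi_\phi$ are positively homogeneous, 4-Lipschitz in $\ell_1$, and lie between $0$ and $|\cdot|$. The map $\phi\mapsto\Psi_\phi(v)$ is convex and positively homogeneous, and $|\Psi_\phi(v)-\Psi_{\phi'}(v)|\le4\sum_w v(w)|\phi(w)-\phi'(w)|$.*

In particular, replacing $\phi$ by $s\phi$ with $s\in[0,1]$ multiplies its disparity by $s$ and raises its error by at most $1-s$. We call this *shrinking*.

A *profile* is a pair $H=(H_0,H_1)$ of probability measures on $\mathbb R^d_+$. Its moments are $\mu_k(H)=(\mu_k(H_0),\mu_k(H_1))$, where $\mu_k(H_b)=\int v^{\otimes k}dH_b$. We set
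$$\Delta(\phi;H)=\sum_b\int\Psi_\phi\,dH_b,\qquad \mathrm{err}(\phi;H)=\langle\phi,\mu_1(H_0)\rangle+\langle1-\phi,\mu_1(H_1)\rangle .$$
The profile $H^P$ of $P$ is defined by letting $H^P_b$ be uniform on the $K$ vectors $K\,P(W=\cdot\,,Y=(b,j))$, $j\in[K]$. Then $\Delta_P(\phi)=\Delta(\phi;H^P)$ and $\mathrm{err}(\phi)=\mathrm{err}(\phi;H^P)$.

## 3 FaiRARE: An Algorithm for Rare Outcomes

### 3.1 The general pipeline

We keep the three-step structure of [15] and replace its second step.

**Step 1: Scoring.** Compute $W_i$ for each observation. Let $\Phi_\tau$ be the finite set of classifiers whose values are multiples of a mesh $\tau$.

**Step 2: Candidate Set Construction.** Compute a *certificate*: a data-dependent function $U$ such that, for every $P$, with probability at least $1-\delta$ we have $\Delta_P\le U$ on all of $\Phi_\tau$. The candidate set is $\mathcal C=\{0\}\cup\{\phi\in\Phi_\tau:U(\phi)\le\alpha\}$.

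**Step 3: Candidate Selection.** Output a candidate $\hat\phi$ with the smallest empirical error.

The constant classifier $0$ is exactly fair, so every certificate yields a valid procedure.

### 3.2 Candidate Set Construction

#### 3.2.1 The smoothing certificate

The empirical disparity is badly biased when cells are small. The following lemma reduces this bias at the cost of a variance that averages out over outcomes.

**Lemma 2.** *For every $\omega\ge1$ there is a function $g_\omega:\mathbb N^4\to\mathbb R$ with the following property. If $N$ has independent Poisson coordinates with mean vector $\lambda\in\mathbb R_+^4$, then*
$$|\mathbb Eg_\omega(N)-\Psi(\lambda)|\le C\Big(\frac{\sqrt{|\lambda|}}{\omega}+\frac1{\omega^2}\Big),\qquad \mathrm{Var}\,g_\omega(N)\le Ce^{8\omega^2}(1+|\lambda|).$$

Take $\omega^2=1+(\log K)/32$ and draw $n'\sim\mathrm{Poisson}(n/2)$. If $n'>n$, set $U\equiv\infty$. Otherwise, apply $\phi$ to the first $n'$ observations, and let $N_y$ be the table of counts of $(\widehat Y,A)$ at outcome $y$. With $\rho^2=K/(n\omega^2)$, set
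$$U(\phi)=\frac2n\sum_yg_\omega(N_y)+e_n,\qquad e_n=C_0\Big(\rho+\rho^2+\frac{\sqrt{|\Phi_\tau|K^{1/4}(K+n)/\delta}}{n}\Big).$$

**Proposition 1.** *For a suitable absolute constant $C_0$, $U$ is a certificate. With probability at least $1-\delta-2/n$, it also satisfies $U\le\Delta_P+2e_n$ on $\Phi_\tau$.*

#### 3.2.2 The collision certificate

With far fewer samples, we use the few outcomes that repeat. Fix an order $r\le n$. For $k\le r$, define $\hat\mu_k$ by
$$\hat\mu_k(b;w_1,\dots,w_k)=\frac{K^{k-1}}{(n)_k}\,\#\{\text{distinct }(i_1,\dots,i_k):Y_{i_1}=\dots=Y_{i_k},\ T_{i_1}=b,\ W_{i_l}=w_l\ \forall l\},$$
where $(n)_k$ is the falling factorial. Let
$$\eta_0=2rd^r\sqrt{\exp(2r^2K^{1-1/r}/n)-1},\qquad\eta=\max\{\eta_0/\delta,\sqrt{\eta_0}\}.$$
Let $\mathcal H$ be the set of profiles $H'$ with finite $r$-th moments such that $|\hat\mu_k-\mu_k(H')|\le\eta|\mu_k(H')|$ for all $k\le r$. Set
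$$U(\phi)=\sup_{H'\in\mathcal H}\Delta(\phi;H'),\qquad \sup\emptyset=0.$$
This is a convex moment problem whose number of constraints depends only on $d$ and $r$.

**Proposition 2.** *For every $P$, we have $H^P\in\mathcal H$ with probability at least $1-\min\{\delta,\sqrt{\eta_0}\}$. Hence $U$ is a certificate. On this event, if $\eta\le1/2$, then*
$$|\mu_k(H')-\mu_k(H^P)|\le4\eta|\mu_k(H^P)|\quad\text{for all }H'\in\mathcal H,\ k\le r.\tag{1}$$

For fixed $r,d,\delta$, we have $\eta\to0$ whenever $n\gg K^{1-1/r}$. The next lemma bounds what is lost by knowing only $r$ moments.

**Lemma 3.** *For all $\kappa>0$ and $r\ge1$, there is a polynomial $q$ of degree at most $r$ such that $q\ge\Psi$ on $\mathbb R_+^4$ and $q\le\Psi+C\kappa/r$ on $\{x\in\mathbb R^4_+:|x|\le\kappa\}$.*

### 3.3 Candidate Selection

**Proposition 3.** *For every fixed $\phi^\circ\in\Phi_\tau$,*
$$\mathbb E\,\mathrm{err}(\hat\phi)\le\mathrm{err}(\phi^\circ)+2\sqrt{2d/n}+\mathbb P(\phi^\circ\notin\mathcal C).$$

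For a family $\mathcal P$ of distributions, let $n^*(\mathcal P)$ be the least $n$ for which some valid procedure has $\mathbb E\,\mathrm{err}(\hat\phi)\le R_P^*(\alpha)+\epsilon$ for every $P\in\mathcal P$. Validity is still required outside $\mathcal P$. Let $\mathcal P_{\rm all}$ contain all distributions, and let $\mathcal P_\kappa$ contain those with $\max_yP(Y=y)\le\kappa/K$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Fix $\alpha\in(0,1/4]$, $\delta\in(0,1/2]$, $\epsilon\in(0,c]$, $d$ and $\kappa\ge1$. For all sufficiently large $K$:*

1. $\displaystyle \frac{cK}{\alpha^2\epsilon^2\log K}\le n^*(\mathcal P_{\rm all})\le\frac{CK}{\alpha^2\epsilon^2\log K}.$

2. $K^{1-C\alpha\epsilon}\le n^*(\mathcal P_\kappa)\le K^{1-c\alpha\epsilon/\kappa}.$

*FaiRARE attains the first upper bound with the smoothing certificate and the second with the collision certificate.*

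**Remark.** Part 2 uses collisions of order $r\asymp\kappa/(\alpha\epsilon)$. A cell count of order $1/\alpha$ thus reappears, as in [15], but only a vanishing fraction of the outcomes need to reach it.

### 3.4 The optimal error

We now determine the limiting error itself. Let $H$ be a compactly supported profile with $|\mu_1(H)|=1$. Define
$$\Delta_r(\phi;H)=\sup\{\Delta(\phi;H'):\mu_k(H')=\mu_k(H)\text{ for }k\le r\},$$
$$R_r(\alpha;H)=\inf\{\mathrm{err}(\phi;H):\Delta_r(\phi;H)\le\alpha\}.$$
Define $R_\infty$ in the same way with $\Delta$ in place of $\Delta_r$. It is the fair optimum. If $|v|\le\kappa$ on the support of $H$, then Lemma 3 and shrinking give
$$R_1\ge R_2\ge\dots\ge R_\infty,\qquad R_r-R_\infty\le C\kappa/(\alpha r).\tag{2}$$

A profile generates a random distribution $P_H$ as follows. Draw independent vectors $v_{b,j}\sim H_b$ for $j\in[K]$, put $\bar v=K^{-1}\sum_{b,j}|v_{b,j}|$, and set
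$$P_H(W=\cdot\,,Y=(b,j))=v_{b,j}/(K\bar v),$$
with an arbitrary choice if $\bar v=0$. The moments of its profile converge to those of $H$ as $K\to\infty$.

We call $H$ *regular* if each $H_b$ satisfies one of two conditions:

- $|v|$ is constant on its support, which means that the outcomes with label $b$ are equally frequent;
- no nonzero polynomial vanishes on its support, as is the case when $H_b$ has a density.

**Theorem 2.** *Fix a regular $H$, an integer $r\ge1$, and $\alpha,\delta\in(0,1)$. Let $n,K\to\infty$.*

1. *If $n\gg K^{1-1/r}$, then FaiRARE with the collision certificate of order $r$ and $\tau=1/n$ satisfies*
$$\limsup\mathbb E\,\mathrm{err}(\hat\phi)\le R_r(\alpha;H).$$
*This holds along every sequence of distributions whose first $r$ profile moments converge to those of $H$, and in particular under $P_H$.*

2. *If $n\ll K^{1-1/(r+1)}$, then under $P_H$ every valid procedure, even one that knows $H$, satisfies*
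$$\liminf\mathbb E\,\mathrm{err}(\hat\phi)\ge R_r(\alpha+\delta;H)\ge R_r(\alpha;H)-\delta/\alpha .$$

Expectations under $P_H$ include the draw of $P_H$. Some slack in $\delta$ is unavoidable, because a procedure may ignore fairness with probability $\delta$. If $\delta\to0$ slowly enough, the two bounds meet. The optimal limiting error at $n=K^\gamma$ is then exactly $R_r(\alpha;H)$ for $1-\frac1r<\gamma<1-\frac1{r+1}$.

## 4 Application to More Outcome Spaces

### 4.1 Continuous outcomes

Now let $S$ and $Y$ take values in $[0,1]$, and allow all measurable classifiers. Any standard Borel feature space can be encoded in $S$, so this includes classifiers that use all features.

Let $V$ be a standard Borel random variable jointly distributed with $(W,Y)$. Define
$$\Delta^V(\phi)=4\,\mathbb E|\mathrm{Cov}(\phi(W),A\mid Y,V)|,\qquad\Delta^\sharp(\phi)=\sup_V\Delta^V(\phi),$$
and $R^\sharp_P(\alpha)=\inf\{\mathrm{err}(\phi):\Delta^\sharp(\phi)\le\alpha\}$. The supremum is over all joint laws that extend $P$. Thus $\Delta^\sharp$ is the largest disparity that a hidden stratification could reveal.

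**Theorem 3.**

1. *Suppose $Y$ has no atoms under $P$. For every $n$, every valid procedure and every $V$, we have $\mathbb P(\Delta^V(\hat\phi)\le\alpha)\ge1-\delta$. Consequently,*
$$\mathbb E\,\mathrm{err}(\hat\phi)\ge R_P^\sharp(\alpha+\delta)\ge R_P^\sharp(\alpha)-\delta/\alpha.$$

2. *A version of FaiRARE is valid for every $n$ and satisfies $\limsup_n\mathbb E\,\mathrm{err}(\hat\phi)\le R_P^\sharp(\alpha)$ for every $P$.*

To interpret this result, let $I(\phi)=\mathbb E|\phi(W)-\phi(W')|$, where $W$ and $W'$ are i.i.d. given $Y$. This measures how differently two people with the same outcome are treated, regardless of group. It is an averaged form of individual fairness in the sense of [5], with similarity defined by the outcome.

**Corollary 1.** *Suppose $Y$ has no atoms and $\pi_Y\in[\pi_0,1-\pi_0]$ almost surely, with $\pi_0>0$. Then $\pi_0I\le\Delta^\sharp\le4I$, and every valid procedure satisfies $I(\hat\phi)\le\alpha/\pi_0$ with probability at least $1-\delta$.*

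For a deterministic classifier, $I=2\,\mathbb E\,\mathrm{Var}(\widehat Y\mid Y)$. A valid thresholding method must therefore make a decision that is nearly a function of the outcome.

### 4.2 On comparing different outcome spaces

Table 1 collects the requirements. Its first row follows from Theorem 2, because $R_2=R_\infty$ when each $H_b$ is a point mass. Model 1 below shows that the first and last rows cannot be improved.

*Table 1: Samples needed by a valid procedure to come within $\epsilon$ of the fair optimum.*

| Outcome structure | Sample size |
|---|---|
| $K$ identically behaving outcomes per label | threshold at $\sqrt K$ |
| $K$ outcomes per label, comparable frequencies | $K^{1-\Theta(\alpha\epsilon)}$ |
| $K$ outcomes per label, arbitrary frequencies | $\Theta(K/(\alpha^2\epsilon^2\log K))$ |
| Continuous outcome | no finite $n$ in general |

## 5 Synthetic Models

We work out a family that also supplies the lower bounds of Theorem 1. Let $S\in\{0,1\}$. For $|u|\le1/4$, let $\theta_b(u)$ be the law of $W$ under which $A$ is uniform and
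$$\mathbb P(S=1\mid A=a)=\tfrac14+\tfrac b2+(2a-1)u .$$
Let $(M,D)$ be bounded random variables with $M>0$, $\mathbb EM=1$, $|D|\le M/4$ and $(M,D)\overset d=(M,-D)$. Let $H_b$ be the law of $\frac M2\theta_b(D/M)$. This vector is linear in $(M,D)$.

Write $\phi(s,a)=c_a+\sigma_as$ and $\sigma=(\sigma_0+\sigma_1)/2\in[-1,1]$. Under $\theta_b(u)$, the gap between the groups is $z_b+2\sigma u$, where $z_b$ does not depend on $u$. By the symmetry of $D$,
$$\mathrm{err}(\phi;H)=\frac12-\frac\sigma4,\qquad\Delta(\phi;H)=\frac12\sum_b\mathbb E|z_bM+2\sigma D|\ge2|\sigma|\,\mathbb E|D|.\tag{3}$$
Equality holds for $\phi=S$, whose error is $1/4$.

**Model 1.** Take $M=1$ and $D=0$. The classifier $\phi=S$ is exactly fair, and $R_2=R_\infty=1/4$. The alternative $D'=\pm1/4$ has the same first moments, so (3) gives $R_1\ge(1-\alpha)/2$. For small $\alpha$, the optimal error therefore falls from nearly $1/2$ to $1/4$ at $n\asymp\sqrt K$.

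If instead $Y$ is continuous, $T$ is uniform and $W\mid Y\sim\theta_T(0)$, then taking $V=D'$ gives $R^\sharp_P(\alpha)\ge(1-\alpha)/2$. The error then stays near $1/2$ for every $n$.

**Model 2.** Take $M=1$ and $D$ uniform on $[-\alpha,\alpha]$, with $\alpha\le1/4$. By (3), $R_\infty=1/4$. Given $r$, let $h(u)$ be $|u|$ minus its $L^2[-\alpha,\alpha]$ projection onto polynomials of degree at most $r$. The function $h$ is even, bounded and nonzero.

For small $s>0$, the density $(1+sh)/(2\alpha)$ defines a symmetric $D'$ with the same first $r$ moments as $D$ and with $\mathbb E|D'|>\mathbb E|D|$. Hence $R_r>1/4$ for every $r$. Since $R_r\to1/4$ by (2), the staircase has infinitely many jumps.

## 6 Conclusion and discussion

A distribution-free guarantee for average Equalized Odds does not need data in every cell. What it needs is repeated outcomes, and the order of repetition that the sample provides determines the achievable accuracy.

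The guarantees of FaiRARE hold for all $n$ and $K$. The optimality statements in Theorems 1 and 2 are for large $K$ and a finitely valued score, and we have not tuned the constants for practical use. The limiting error at the critical sizes $n\asymp K^{1-1/r}$, and for profiles that are not regular, remains open.

## A Appendix

We use three classical results.

- **Richter** [19]. Given a probability measure and finitely many integrable functions, some finitely supported probability measure gives them the same integrals.
- **Jackson** [17]. A 1-Lipschitz function on $[-1,1]^4$ is uniformly within $C/r$ of a polynomial of total degree at most $r$.
- **Chebyshev** [6]. A univariate polynomial of degree at most $r$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|z|)^r$ at every real $z$ with $|z|\ge1$.

### A.1 Proof of Lemma 1

Each partial derivative of $(x_{00}x_{11}-x_{01}x_{10})/|x|$ is, up to sign, the product of a row sum and a column sum of $x/|x|$. So $\Psi$ is 4-Lipschitz. The map $x_\phi$ is an $\ell_1$ contraction, so $\Psi_\phi$ is 4-Lipschitz too.

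The homogeneity, the bounds and the claims about $\phi$ follow from $\Psi_\phi(v)=4|v|\,|\mathrm{Cov}_{v/|v|}(\phi(W),A)|$. Here the covariance is linear in $\phi$ and at most $1/4$ in absolute value, and $|\mathrm{Cov}(h,A)|\le\mathbb E|h|$ for every $h$.

For $\overline\Psi_\phi$, let $\mathbb E\nu=v$ and take another vector $v'$. Put
$$\nu'(w)=\nu(w)\min\{1,v'(w)/v(w)\}+(v'(w)-v(w))_+,$$
where the first term is zero if $v(w)=0$. Then $\mathbb E\nu'=v'$ and $\mathbb E|\nu-\nu'|=|v-v'|$. The Lipschitz bound follows. ∎

### A.2 Proof of Lemma 2

Let $\chi(z)=c(\sin(z/4)/z)^4$, normalized to integrate to one on $\mathbb R$. This function is even and entire, and $|\chi(z)|\le Ce^{|\mathrm{Im}\,z|}(1+|\mathrm{Re}\,z|)^{-4}$. For $u\in\mathbb R^4$, put $G(u)=\Psi(u_1^2,\dots,u_4^2)$. By Lemma 1,
$$|G(u+s)-G(u)|\le8\|u\|\|s\|+4\|s\|^2.$$

Define
$$\widetilde G(z)=\int_{\mathbb R^4} G(u)\prod_{i=1}^4\omega\chi(\omega(z_i-u_i))\,du,\qquad z\in\mathbb C^4.$$
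This function is entire and even in each coordinate. Hence $\widetilde G(z)=F(z_1^2,\dots,z_4^2)$ for an entire function $F(\lambda)=\sum_ka_k\lambda^k$ with real coefficients.

By analytic continuation, the kernel integrates to one for complex $z$ as well. Combining the two bounds above, for real $u$ and complex $\zeta$ we get
$$|\widetilde G(u+\zeta)-G(u)|\le Ce^{\omega\sum_i|\zeta_i|}\Big[\|u\|\big(\|\zeta\|+\tfrac1\omega\big)+\big(\|\zeta\|+\tfrac1\omega\big)^2\Big].\tag{4}$$

Set $g_\omega(N)=\sum_ka_k\prod_i(N_i)_{k_i}$, which is a finite sum for each $N$. Since the series of $F$ converges absolutely, $\mathbb Eg_\omega(N)=F(\lambda)$. Taking $u_i=\sqrt{\lambda_i}$ and $\zeta=0$ in (4) gives the bias bound.

For the variance, let $Z_1,\dots,Z_4$ be independent standard complex Gaussians, so that $|Z_i|^2\sim\mathrm{Exp}(1)$. For a real polynomial $p$, let $p^*$ be obtained by replacing powers with falling factorials. With products taken coordinatewise,
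$$\mathbb E\,p^*(N)^2=\mathbb E|p(\lambda+\sqrt\lambda Z)|^2.\tag{5}$$
To see this, compare coefficients of $a$ and $b$ in the one-dimensional identity
$$\mathbb E(1+a)^N(1+b)^N=e^{\lambda(a+b+ab)}=\mathbb E\,e^{a(\lambda+\sqrt\lambda Z)+b(\lambda+\sqrt\lambda\bar Z)}.$$

Apply (5) to the Taylor polynomials of $F-\Psi(\lambda)$. By (4) at $u=0$ and Cauchy's estimates, these are all bounded at $w\in\mathbb C^4$ by $C'e^{C'\sqrt{\|w\|}}$, for some $C'$ depending on $\omega$ and $\lambda$. Fatou's lemma on the left and dominated convergence on the right give
$$\mathrm{Var}\,g_\omega(N)\le\mathbb E|F(\lambda+\sqrt\lambda Z)-\Psi(\lambda)|^2.$$

Write $\lambda_i+\sqrt{\lambda_i}Z_i=(u_i+\zeta_i)^2$ with $\mathrm{Re}(u_i+\zeta_i)\ge0$. Then $|\zeta_i||2u_i+\zeta_i|=u_i|Z_i|$ and $|2u_i+\zeta_i|\ge u_i$. So $|\zeta_i|\le|Z_i|$, with $\zeta_i=0$ if $u_i=0$. By (4) and the inequality $2\omega|Z_i|\le2\omega^2+|Z_i|^2/2$,
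$$\mathrm{Var}\,g_\omega(N)\le C(1+|\lambda|)\,\mathbb E\big[e^{2\omega\sum_i|Z_i|}(1+\|Z\|)^4\big]\le Ce^{8\omega^2}(1+|\lambda|).\qquad∎$$

### A.3 Proof of Proposition 1

Extend the sample to an infinite i.i.d. sequence, so that $\widehat\Delta=\frac2n\sum_yg_\omega(N_y)$ is always defined. For fixed $\phi$, the entries of the tables $N_y$ are independent Poisson variables. Their mean vectors $\lambda_y$ satisfy $\sum_y|\lambda_y|=n/2$ and $\Delta_P(\phi)=\frac2n\sum_y\Psi(\lambda_y)$.

By Lemma 2 and Cauchy–Schwarz, $\widehat\Delta$ has bias at most $C(\rho+\rho^2)$ and variance at most $CK^{1/4}(K+n)/n^2$. Chebyshev's inequality and a union bound give $|\widehat\Delta-\Delta_P|\le e_n$ on $\Phi_\tau$ with probability at least $1-\delta$. Finally, $\mathbb P(n'>n)\le2/n$. ∎

### A.4 Proof of Proposition 2

Write $\mu_k=\mu_k(H^P)$ and $s_k=\sum_yP(Y=y)^k\ge(2K)^{1-k}$. Then $\mathbb E\hat\mu_k=\mu_k$ and $|\mu_k|=K^{k-1}s_k$.

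Consider one entry of $\hat\mu_k$. The indicators of two disjoint tuples are independent. If two tuples share $l\ge1$ indices, their covariance is at most $s_{2k-l}\le s_k^{2-l/k}$. Such pairs form a fraction at most $\binom kl(k/n)^l$ of all pairs. The variance of the entry is therefore at most
$$|\mu_k|^2\Big[\Big(1+\frac{k}{ns_k^{1/k}}\Big)^k-1\Big]\le|\mu_k|^2\big[\exp(2r^2K^{1-1/r}/n)-1\big].$$
There are $2d^k$ entries, so $\mathbb E|\hat\mu_k-\mu_k|\le\eta_0|\mu_k|/r$. Markov's inequality and a union bound give $\mathbb P(H^P\notin\mathcal H)\le\eta_0/\eta=\min\{\delta,\sqrt{\eta_0}\}$.

If $H^P,H'\in\mathcal H$ and $\eta\le1/2$, then $(1-\eta)|\mu_k(H')|\le|\hat\mu_k|\le(1+\eta)|\mu_k|$. So $|\mu_k(H')|\le3|\mu_k|$, and the triangle inequality gives (1). ∎

### A.5 Proof of Lemma 3

Extend $\Psi$ evenly in each coordinate. Jackson's theorem gives a polynomial $p$ of degree at most $r$ with $|p-\Psi|\le C_1/r$ on $[-1,1]^4$. In particular $|p|\le C_2$ there. Chebyshev's bound along lines through the origin gives $|p(x)|\le C_2(2|x|)^r$ outside this cube. Since $\Psi\le|\cdot|$, the polynomial
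$$q_0(x)=p(x)+C_1/r+(C_2+1)\big(2\textstyle\sum_ix_i\big)^r$$
dominates $\Psi$ on $\mathbb R_+^4$. On $|x|\le1/4$ it exceeds $\Psi$ by at most $2C_1/r+(C_2+1)2^{-r}\le C/r$. Take $q(x)=4\kappa\,q_0(x/(4\kappa))$. ∎

### A.6 Proof of Proposition 3

Uniformly in $\phi$, the empirical and true errors differ by at most the $\ell_1$ distance between the empirical and true laws of $(W,T)$. That distance has mean at most $\sqrt{2d/n}$. On the event $\phi^\circ\in\mathcal C$, the empirical error of $\hat\phi$ is at most that of $\phi^\circ$. Off this event, the error is at most 1. ∎

### A.7 Lemmas for the lower bounds

The next two lemmas adapt the moment-matching method [7, 18] to valid procedures. Let $\mathrm{Poi}(\lambda H_b)$ be the law of a vector with independent Poisson coordinates of means $\lambda v(w)$, where $v\sim H_b$.

**Lemma 4.** *Suppose $H_b$ and $H_b'$ are supported in $\{|v|\le\Lambda\}$ and have the same moments up to order $r$. Then*
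$$\mathrm{TV}(\mathrm{Poi}(\lambda H_b),\mathrm{Poi}(\lambda H_b'))\le\sum_{m>r}\frac{(2\lambda\Lambda)^m}{m!}\le2^{-r}e^{4\lambda\Lambda}.$$

*Proof.* Given $v$, the probability of a count vector $k$ is $\sum_i(-\lambda|v|)^i(\lambda v)^k/(i!\,k!)$. Terms with $i+|k|\le r$ have equal integrals under the two measures. The absolute values of all terms with $i+|k|=m$ sum to $(2\lambda|v|)^m/m!$. The last inequality follows by inserting the factor $2^{m-r}\ge1$. ∎

**Lemma 5.** *Let $n,K\to\infty$ and $\lambda=2n/K$. Let $H,H'$ be profiles, possibly depending on $K$, with $|\mu_1|=1$ and $|\mu_2|=o(K)$. Then $\Delta_{P_H}(\phi)-\Delta(\phi;H)$ and $\mathrm{err}_{P_H}(\phi)-\mathrm{err}(\phi;H)$ tend to zero in probability, uniformly in $\phi$.*

*If also $K\sum_b\mathrm{TV}(\mathrm{Poi}(\lambda H_b),\mathrm{Poi}(\lambda H'_b))\to0$, then every valid procedure run on data from $P_H$ satisfies*
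$$\limsup\mathbb P(\Delta(\hat\phi;H')>\alpha+s)\le\delta\quad\text{for all }s>0.$$

*Proof.* Chebyshev's inequality gives $\bar v\to1$, and gives the first claim for each fixed $\phi$. The Lipschitz bound in Lemma 1 and a finite net make the convergence uniform.

Now draw Poisson counts with means $\lambda v_{b,j}$. Given the $v_{b,j}$, these counts describe an i.i.d. sample from $P_H$ of size $\mathrm{Poisson}(2n\bar v)$. This size is at least $n$ with probability tending to one, and then $n$ randomly chosen points form a sample of size $n$. The same construction applies to $H'$.

The two laws of the full count array are within $o(1)$ in total variation. Hence so are the two marginal laws of $\hat\phi$. Under $P_{H'}$, the displayed bound follows from validity and uniform convergence. It therefore holds under $P_H$ too. ∎

**Lemma 6.** *For every integer $m\ge1$, there are symmetric random variables $\xi,\xi'\in[-1,1]$ with the same moments up to order $2m$ such that*
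$$\mathbb E\xi^2\le6/m^2,\qquad\mathbb E|\xi'|-\mathbb E|\xi|\ge1/(30m).$$

*Proof.* The Jackson kernel $J(z)=(\sin(mz/2)/\sin(z/2))^4$ is a trigonometric polynomial of degree $2m-2$. Its Fourier coefficients are nonnegative, and
$$\hat J(0)=\frac{m(2m^2+1)}3\in\Big[\frac{2m^3}3,m^3\Big],\qquad\sum_{j\text{ even}}\hat J(j)=\frac{J(0)+J(\pi)}2\ge\frac{m^4}2.$$

Let $L=4m$. Give each of the $L$ points $z=2\pi k/L$ the probability $J(z)/(L\hat J(0))$, and put $\xi=\sin z$. Define $\xi'$ in the same way from the points $2\pi(k+\frac12)/L$. Both are symmetric.

If $h$ has an absolutely convergent Fourier series, its averages over the two grids are $\sum_l\hat h(lL)$ and $\sum_l(-1)^l\hat h(lL)$. Both equal $\hat h(0)$ when $h$ has degree below $L$. Taking $h=J\sin^k$ with $k\le2m$ shows that the weights sum to one and that the moments agree.

We have $J(z)\sin^2z\le4\sin^2(mz/2)/\sin^2(z/2)$, and the right side has mean $4m$. So $\mathbb E\xi^2\le6/m^2$.

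Finally, take $h=J|\sin|$. The Fourier coefficient of $|\sin|$ is $-2/(\pi(k^2-1))$ at even $k$ and zero at odd $k$. Thus $\hat h(lL)\le0$ for $l\ne0$, and $-\hat h(L)\ge\frac2\pi\cdot\frac{m^4/2}{(6m)^2}$. Therefore
$$\mathbb E|\xi'|-\mathbb E|\xi|=-\frac{2}{\hat J(0)}\sum_{l\text{ odd}}\hat h(lL)\ge-\frac{4\hat h(L)}{m^3}\ge\frac1{9\pi m}\ge\frac1{30m}.\qquad∎$$

### A.8 Proof of Theorem 1

**Upper bounds.** Take $\tau=\alpha\epsilon/100$, and run the certificates at level $\min\{\delta,\epsilon/4\}$. We claim that, uniformly over the family in question,
$$U\le\Delta_P+\alpha\epsilon/5\ \text{ on }\Phi_\tau\quad\text{with probability at least }1-\epsilon/4-o(1).\tag{6}$$

For part 1, take $n=\lceil C_3K/(\alpha^2\epsilon^2\log K)\rceil$ with $C_3$ a large absolute constant. Then $C_0(\rho+\rho^2)\le\alpha\epsilon/20$, and the remaining term of $e_n$ tends to zero. Proposition 1 gives (6).

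For part 2, the profile $H^P$ is supported in $\{|v|\le\kappa\}$. Let $q$ be the polynomial from Lemma 3. The coefficients of $q\circ x_\phi$ are bounded uniformly in $\phi$. On the event in Proposition 2, (1) shows that every $H'\in\mathcal H$ satisfies
$$\Delta(\phi;H')\le\sum_b\int q\circ x_\phi\,dH_b'\le\Delta_P(\phi)+2C\kappa/r+O(\eta).$$
The implied constant depends only on $r,\kappa,d$. Choose $r=\lceil20C\kappa/(\alpha\epsilon)\rceil$ and $n=\lfloor K^{1-1/(2r)}\rfloor$. Then $\eta\to0$, and (6) follows.

Let $\phi^*$ attain $R_P^*(\alpha)$, and round $(1-\epsilon/4)\phi^*$ down to $\phi^\circ\in\Phi_\tau$. Then $\Delta_P(\phi^\circ)\le\alpha-\alpha\epsilon/4+4\tau$, so $\phi^\circ\in\mathcal C$ on the event in (6). By Proposition 3, the excess error is at most $\epsilon/4+\tau+\epsilon/4+o(1)\le\epsilon$.

**Lower bounds.** Assume $\epsilon\le1/4000$, and use only two score values. We construct pairs $(M,D)$ and $(M',D')$ as in Section 5 whose profiles satisfy the hypotheses of Lemma 5, with
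$$2\mathbb E|D|=\alpha,\qquad2\mathbb E|D'|\ge\alpha(1+16\epsilon).\tag{7}$$

This suffices. Under $P_H$, shrinking $\phi=S$ gives $R^*_{P_H}(\alpha)\le1/4+o(1)$ in probability. By Lemma 5 and (3), the output of a valid procedure has $\sigma\le(\alpha+s)/(\alpha(1+16\epsilon))$ with probability at least $1/2-o(1)$, for every $s>0$. It always has $\sigma\le1$. Hence
$$\liminf\mathbb E\big[\mathrm{err}(\hat\phi)-R^*_{P_H}(\alpha)\big]\ge\frac18\cdot\frac{16\epsilon}{1+16\epsilon}>\epsilon .$$
So the accuracy requirement fails at some realization of $P_H$. A procedure can discard samples, so no smaller $n$ succeeds either.

*Construction for part 2.* Let $m=\lfloor1/(1920\alpha\epsilon)\rfloor\ge1/\alpha$ and $M=M'=1$. With probability $1/2$, let $D=\xi/4$. Otherwise let $D=\pm h$ with a fair sign, where $h=\alpha-\mathbb E|\xi|/4$. Since $\mathbb E|\xi|\le3/m$, we have $h\in[0,1/4]$. Define $D'$ using $\xi'$ and the same $h$.

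Lemma 6 gives (7), and the profiles agree up to order $2m$. For $n=\lfloor K^{1-1/(2m)}\rfloor$, Lemma 4 gives $K\cdot\mathrm{TV}=O(K(n/K)^{2m+1})\to0$. Every outcome has probability $1/(2K)$, so $P_H\in\mathcal P_\kappa$. Finally, $1/(2m)\le C\alpha\epsilon$.

*Construction for part 1.* Let $m=\lceil4\log K\rceil$ and $\beta=480\alpha\epsilon\le\alpha/3$. With probability $1/2$, let
$$D=\beta m\xi,\qquad M=\tfrac12+8D^2\ge4|D|.$$
On this branch the mean of $M$ is some $M_1\in[\frac12,\frac12+48\beta^2]\subset[\frac12,1]$. Otherwise let $M=2-M_1$ and $D=\pm h$, where $h=\alpha-\beta m\mathbb E|\xi|\in[0,1/4]$. Define $(M',D')$ using $\xi'$ and the same $M_1$ and $h$.

Then $\mathbb EM=\mathbb EM'=1$, and (7) holds because $\beta/30=16\alpha\epsilon$. The profiles agree up to order $m$ and are supported in $\{|v|\le\Lambda\}$ with $\Lambda=1+4\beta^2m^2$.

Take $n=\lfloor K/(600\beta^2\log K)\rfloor$. Then $4\lambda\Lambda\le(512/600+o(1))\log K$, which is below $\log K$ for large $K$. Lemma 4 gives $K\cdot\mathrm{TV}\le K^{2-4\log2}\to0$. ∎

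### A.9 Proof of Theorem 2

**Continuity.** Fix $b$ and $\phi$. Suppose the first $r$ moments of probability measures $G_i$ on $\mathbb R_+^d$ converge to those of $H_b$. We claim that
$$\limsup_i\int\Psi_\phi\,dG_i\le\sup\Big\{\int\Psi_\phi\,dG:\mu_k(G)=\mu_k(H_b),\ k\le r\Big\}.\tag{8}$$
For $r=1$, this follows from the continuity of $\overline\Psi_\phi$. Let $r\ge2$.

Suppose first that $|v|=a$ on the support of $H_b$. Pass to a subsequence that attains the limit superior and converges weakly to some $G$. Since $\int(|v|-a)^2dG_i\to0$, the measure $G$ is supported on $\{|v|=a\}$. Thus $\int|v|^rdG_i\to a^r=\int|v|^rdG$, so $|v|^r$ is uniformly integrable. All moments up to order $r$, and the integral of $\Psi_\phi$, then pass to the limit. This proves (8).

Suppose next that no nonzero polynomial vanishes on the support. Consider the convex set of moment vectors of probability measures on $\mathbb R_+^d$, indexed by the monomials of degrees $1,\dots,r$. The vector of $H_b$ is an interior point. Otherwise a supporting hyperplane would give a nonzero polynomial that is nonnegative on $\mathbb R_+^d$ and has zero integral under $H_b$. The supremum in (8) is a finite concave function of the moment vector, so it is continuous at interior points. This proves (8).

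**Part 1.** Take $\phi$ with $\Delta_r(\phi;H)\le\alpha$ and take $s<1$. Round $s\phi$ down to $\phi^\circ\in\Phi_{1/n}$. By Proposition 2, with probability tending to one, all profiles in $\mathcal H$ have moments within $o(1)$ of those of $H$. By (8) and Lemma 1, we then have $U(\phi^\circ)\le s\alpha+o(1)<\alpha$.

Proposition 3 gives $\limsup\mathbb E\,\mathrm{err}(\hat\phi)\le\mathrm{err}(\phi;H)+1-s$. Let $s\uparrow1$ and minimize over $\phi$. The statement for $P_H$ follows from the strong law of large numbers and Fatou's lemma.

**Part 2.** Pass to a subsequence that attains the limit inferior and along which $\mathbb E\hat\phi\to\bar\phi\in[0,1]^d$. By Lemma 5 and linearity, $\mathbb E\,\mathrm{err}(\hat\phi)\to\mathrm{err}(\bar\phi;H)$.

Let $H'$ be a finitely supported profile with the same first $r$ moments as $H$. Lemma 4 gives $K\cdot\mathrm{TV}=O(K(n/K)^{r+1})\to0$. By convexity, Lemma 5 and the bound $\Delta(\cdot\,;H')\le1$,
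$$\Delta(\bar\phi;H')\le\limsup\mathbb E\,\Delta(\hat\phi;H')\le\alpha+\delta.$$
By Richter's theorem, finitely supported profiles suffice in the definition of $\Delta_r(\bar\phi;H)$. Hence $\Delta_r(\bar\phi;H)\le\alpha+\delta$, and so $\mathrm{err}(\bar\phi;H)\ge R_r(\alpha+\delta;H)$. Shrinking by $\alpha/(\alpha+\delta)$ gives the last inequality. ∎

### A.10 Proof of Theorem 3

**Part 1.** Draw $L$ i.i.d. copies $(Y_l,V_l)$ of $(Y,V)$. Let $\theta_l$ be the conditional law of $W$ given $(Y,V)=(Y_l,V_l)$, and put $Q=\frac1L\sum_l\theta_l\otimes\delta_{Y_l}$. The $Y_l$ are almost surely distinct, so
$$\Delta_Q(\phi)=\frac1L\sum_l4|\mathrm{Cov}_{\theta_l}(\phi(W),A)|.$$
For fixed $\phi$, the summands lie in $[0,1]$ and have mean $\Delta^V(\phi)$.

Sample from $Q$ by first choosing $n$ uniform indices. As $L\to\infty$, they are distinct with probability tending to one. Given distinct indices, the sample has marginal law $P^n$, and the other $L-n$ pairs are independent of $\hat\phi$. Chebyshev's inequality then gives $\Delta_Q(\hat\phi)-\Delta^V(\hat\phi)\to0$ in probability.

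Validity under $Q$ implies $P^n(\Delta^V(\hat\phi)>\alpha+s)\le\delta$ for every $s>0$. Letting $s\downarrow0$ gives the first claim.

By convexity, $\bar\phi=\mathbb E\hat\phi$ satisfies $\Delta^V(\bar\phi)\le\alpha+\delta$ for every $V$. Hence $\mathbb E\,\mathrm{err}(\hat\phi)=\mathrm{err}(\bar\phi)\ge R_P^\sharp(\alpha+\delta)$. Shrinking gives the last inequality.

**Part 2.** Let $\ell=\lfloor(\log_2n)/4\rfloor$ and $\tau=2^{-\ell}$. Partition the ranges of $S$ and $Y$ into dyadic intervals of level $\ell$. For an outcome interval $B$, let $v_B$ be the mass function of the binned $W$ on the event $Y\in B$, and let $\hat v_B$ be its empirical version. With $a_n=\sqrt{2\cdot4^\ell/n}$, use
$$U(\phi)=\sum_B\overline\Psi_\phi(\hat v_B)+4\max\{a_n/\delta,\sqrt{a_n}\}.$$

Let $\theta_Y$ be the conditional law of the binned $W$ given $Y$. The vector $\mathbb 1\{Y\in B\}\theta_Y$ has mean $v_B$, so $\Delta_P(\phi)\le\sum_B\overline\Psi_\phi(v_B)$. Also $\mathbb E\sum_B|\hat v_B-v_B|\le a_n$. By Markov's inequality and Lemma 1, $U$ is a certificate, and $U(\phi)-\sum_B\overline\Psi_\phi(v_B)\to0$ in probability.

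Fix a classifier $\phi$ with dyadic values that is constant on the score bins of some level $\ell_0$ and has $\Delta^\sharp(\phi)<\alpha$. Merging score bins down to level $\ell_0$ cannot decrease $\overline\Psi_\phi$, so we bound it at that level.

Let $\bar\theta_B=\mathbb E[\theta_Y\mid Y\in B]$. By Richter's theorem and homogeneity, $\overline\Psi_\phi(\bar\theta_B)$ is the supremum of $\sum_i\Psi_\phi(\nu_{B,i})$ over finite decompositions $\bar\theta_B=\sum_i\nu_{B,i}$ into nonnegative vectors. Given such decompositions, define $V$ by
$$\mathbb P(V=i\mid W,Y)=\nu_{B,i}(w)/\bar\theta_B(w)\quad\text{when $Y\in B$ and $W$ lies in bin $w$.}$$
Writing $B(Y)$ for the interval containing $Y$, Lemma 1 gives
$$\Delta^V(\phi)\ge\mathbb E\sum_i\Psi_\phi(\nu_{B(Y),i})-4\,\mathbb E|\theta_Y-\bar\theta_{B(Y)}|.$$
The last term tends to zero by martingale convergence. Hence $\limsup\sum_B\overline\Psi_\phi(v_B)\le\Delta^\sharp(\phi)<\alpha$, and $\phi$ is a candidate with probability tending to one.

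Proposition 3 gives $\limsup\mathbb E\,\mathrm{err}(\hat\phi)\le\mathrm{err}(\phi)$. Dyadic step classifiers are dense in $L^1(P)$ among all classifiers, and both $\mathrm{err}$ and $\Delta^\sharp$ are Lipschitz in that norm. Together with shrinking, this completes the proof. ∎

### A.11 Proof of Corollary 1

Given $Y$, draw $A$, $W_0$ and $W_1$ independently, with $W_a$ from the law of $W$ given $Y$ and $A=a$. Put $W=W_A$ and $V=(W_0,W_1)$. Then
$$\Delta^V(\phi)=\mathbb E\big[4\pi_Y(1-\pi_Y)|\phi(W_1)-\phi(W_0)|\big]\ge2\pi_0\,\mathbb E|\phi(W_1)-\phi(W_0)|\ge\pi_0I(\phi).$$
The last step uses the triangle inequality: given $Y$, the mean absolute difference within either group is at most twice the mean absolute difference between groups. This $V$ does not depend on $\phi$, so Theorem 3 gives the claim about $\hat\phi$.

Conversely, subtracting a function of $Y$ from $\phi(W)$ leaves its conditional covariance with $A$ unchanged. So for every $V$,
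$$\Delta^V(\phi)\le4\,\mathbb E\big|\phi(W)-\mathbb E[\phi(W)\mid Y]\big|\le4I(\phi).\qquad∎$$
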